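# Stability Thresholds of the Deformed Consensus Protocol on Undirected Graphs: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main result of Morbidi's paper on the deformed consensus protocol asserts that, on every connected undirected graph, stability is decided by the sign of the determinant of the deformed Laplacian $\Delta(s)$. This assertion is false: we give a counterexample with 14 vertices. We then prove a corrected criterion, which depends on the determinant only through its least positive root $\mu$. It covers every connected undirected graph and every real $s$, except for $-1<s<-\mu$ on nonbipartite graphs. Earlier arguments for these thresholds pass through the non-backtracking matrix and the Ihara–Bass formula. Ours is self-contained, and rests on comparing a power function with one of its chords. In the excluded range, we show that there can be arbitrarily many intervals of instability.

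## 1 Introduction

Consensus algorithms let a network of agents agree on a value through local exchanges [2]. Morbidi [1] introduced a version with a tunable real parameter $s$, in which the graph Laplacian is replaced by a matrix polynomial $\Delta(s)$. The same polynomial arises in the study of graph zeta functions [3], cogrowth [4], spectral clustering [5] and network centrality [6].

The main result of [1] for arbitrary graphs consists of Propositions 10 and 12 (we refer to the arXiv version throughout). Together they say that the protocol is asymptotically stable, marginally stable or unstable according as $\det\Delta(s)$ is positive, zero or negative. **Both propositions are false as stated, so they cannot be proved at full strength.** We prove their valid parts and a corrected criterion. In particular, on a connected graph with a cycle and for $s\ge0$, the determinant should be replaced by $(1-s)(\mu-s)$, where $\mu$ is its least positive root.

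The corrected thresholds can be assembled from earlier work. Watanabe and Fukumizu [7] derived positive definiteness from a spectral condition on the non-backtracking matrix. The closest result is the full equivalence for edge weights in $[0,1)$, due to Watanabe [8, Lemma 8.2(b)] and also proved by Furuta and Matsuura [9, Sect. 5.1]. The location of the roots of $\det\Delta(s)$ is studied in [6]. Trees and the symmetry of bipartite graphs are treated in [10, Prop. 7 and Th. 6].

Apart from the correction, our contribution is the proof. It uses no determinant identity and no matrix indexed by edges, and one calculation handles the ranges $0<s<\mu$, $\mu<s<1$ and $s>1$ together. The idea is to raise a positive null vector of $\Delta(\mu)$ to a real power. Testing an operator on a positive function, and taking powers of such functions, are standard devices for Schrödinger operators (cf. [11]). We are not aware of an earlier use of powers to obtain these thresholds.

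Sect. 2 proves the one auxiliary lemma we need. Sect. 3 contains the counterexample and the corrected criterion. Sect. 4 discusses when the original test remains valid, and what happens in the negative range that our criterion omits. Sect. 5 concludes.

## 2 Preliminaries

Throughout, $\mathcal G=(V,E)$ is a connected simple undirected graph with $n\ge2$ vertices and $m$ edges. Vertex $i$ has neighbor set $\mathcal N(i)$ and degree $d_i$. We write $A$ for the adjacency matrix, $D=\operatorname{diag}(d_1,\dots,d_n)$, and $\mathbf 1$ for the vector of ones. Absolute values and inequalities of vectors are entrywise.

**Definition 1 (Deformed Laplacian).** For real $s$, let
$$\Delta(s)=I-sA+s^2(D-I).$$
We denote its smallest eigenvalue by $\lambda(s)$ and its determinant by $p(s)$. Since $\Delta(0)=I$ and $\Delta(1)\mathbf 1=0$, the polynomial $p$ has a least positive root $\mu\in(0,1]$. ⋄

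Two formulas follow directly from the definition. For $s>0$ and a vector $y>0$,
$$(\Delta(s)y)_i=s\,y_i\Big[(d_i-1)s+\frac1s-\sum_{j\in\mathcal N(i)}\frac{y_j}{y_i}\Big].\tag{1}$$
For every real $s$ and real vector $x$,
$$x^T\Delta(s)x-|x|^T\Delta(|s|)\,|x|=2\sum_{\{i,j\}\in E}\big(|s x_ix_j|-s x_ix_j\big)\ge0.\tag{2}$$

The next lemma is a standard case of the Perron–Frobenius theorem. We include its proof.

**Lemma 1 (Positive test vectors).** *Let $s>0$. Then $\lambda(s)$ is simple and has an eigenvector $u>0$. Moreover, if $y>0$ and $\Delta(s)y=c\,w$, where $c\in\mathbb R$, $w\ge0$ and $w\ne0$, then $\operatorname{sgn}\lambda(s)=\operatorname{sgn}c$.*

*Proof:* Let $x$ be an eigenvector for $\lambda(s)$. By (2), $u=|x|$ also minimizes the Rayleigh quotient, so it is an eigenvector too. If $u_i=0$, row $i$ of the eigenvalue equation forces $u_j=0$ for all $j\in\mathcal N(i)$, and connectivity gives $u=0$, a contradiction. Thus no eigenvector for $\lambda(s)$ has a zero entry, which rules out an eigenspace of dimension two or more. Finally, $\lambda(s)\,u^Ty=c\,u^Tw$, and both inner products are positive. ∎

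## 3 Deformed consensus protocol

### 3.1 Problem formulation

The protocol of [1] is the linear system
$$\dot x(t)=-\Delta(s)\,x(t),\qquad x(0)=x_0.\tag{3}$$
Since $\Delta(s)$ is symmetric, (3) is asymptotically stable if $\lambda(s)>0$, marginally stable if $\lambda(s)=0$, and unstable if $\lambda(s)<0$. In the marginal case, $x(t)$ converges to the orthogonal projection of $x_0$ onto $\ker\Delta(s)$. If this kernel is spanned by a unit vector $z$, then
$$\lim_{t\to\infty}x(t)=zz^Tx_0.\tag{4}$$

The statements of [1] use $q(s)=\det(-\Delta(s))=(-1)^np(s)$. Proposition 10 there identifies the real roots of $q$ with the marginally stable values of $s$, and asserts (4) at each such root with a one-dimensional kernel. Proposition 12 asserts asymptotic stability where $(-1)^nq(s)>0$ and instability where $(-1)^nq(s)<0$. Together, they amount to the claim that for all real $s$,
$$\operatorname{sgn}\lambda(s)=\operatorname{sgn}p(s).\tag{5}$$

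**Remark 1 (The valid implications).** As $p(s)$ is the product of the eigenvalues, (5) holds whenever $\lambda(s)\ge0$. Hence every marginally stable value is a root of $p$, and $p(s)<0$ implies instability. The test can fail only by overlooking an instability. ⋄

**Proposition 1 (Counterexample).** *Let $\mathcal G$ consist of two copies of $K_7$ joined by a perfect matching. Then system (3) is unstable for all $s\in[1/3,1/2]$, although:*

- *$q(s)=p(s)>0$ for $s\in(1/3,1/2)$, contrary to [1, Prop. 12];*
- *$\ker\Delta(s)$ is one-dimensional for $s\in\{1/3,1/2\}$, contrary to [1, Prop. 10].*

*Proof:* The graph is 7-regular, with $n=14$. Its adjacency eigenvalues are obtained by adding $\pm1$ to those of $K_7$. They are $7,5,0,-2$, with multiplicities $1,1,6,6$. The corresponding eigenvalues of $\Delta(s)=(1+6s^2)I-sA$ are
$$(1-s)(1-6s),\quad(1-2s)(1-3s),\quad1+6s^2,\quad1+2s+6s^2.$$
On $[1/3,1/2]$, the first is negative and the last two are positive. The second is negative in the interior and zero at the endpoints. ∎

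### 3.2 Stability conditions for graphs with at most one cycle

For these graphs a test vector can be written down at once. It is the usual geometric extension along pendant trees (cf. the reduction to the 2-core in [12]).

**Proposition 2 (Trees and unicyclic graphs).** *Let $m\le n$ and $s>0$.*

- *If $m=n-1$, then $\operatorname{sgn}\lambda(s)=\operatorname{sgn}(1-s)$.*
- *If $m=n$, then $\operatorname{sgn}\lambda(s)=\operatorname{sgn}\big((1-s)^2\big)$.*

*In both cases $\mu=1$.*

*Proof:* Let $C$ consist of one vertex if $\mathcal G$ is a tree, and of the vertices of the unique cycle otherwise. Put $y_i=s^{\operatorname{dist}(i,C)}$. A vertex $i\notin C$ has one neighbor closer to $C$ and $d_i-1$ neighbors farther away, so $(\Delta(s)y)_i=0$ by (1). A vertex $i\in C$ has no neighbor in $C$ in the first case, and exactly two in the second. Thus (1) gives $(\Delta(s)y)_i=1-s^2$ and $(1-s)^2$, respectively. Lemma 1 yields the signs. In particular, $p>0$ on $(0,1)$, so $\mu=1$. ∎

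### 3.3 Stability conditions for arbitrary connected graphs

The following proposition is the central step.

**Proposition 3 (More edges than vertices).** *If $m>n$, then $\mu<1$, and for all $s>0$,*
$$\operatorname{sgn}\lambda(s)=\operatorname{sgn}\big((1-s)(\mu-s)\big).$$

*Proof:* The quantity $\mathbf 1^T\Delta(s)\mathbf 1=(1-s)\big(n-(2m-n)s\big)$ is negative just below $s=1$. Since $\lambda$ is continuous and $\lambda(0)=1$, it has a first zero in $(0,1)$. This zero is $\mu$, because $p$ vanishes there and is positive before it. By Lemma 1, $\Delta(\mu)z=0$ for some $z>0$. For adjacent $i,j$, put $r_{ij}=z_j/z_i$. Then (1) reads
$$\sum_{j\in\mathcal N(i)}r_{ij}=(d_i-1)\mu+\frac1\mu.\tag{6}$$

*All the ratios lie in $[\mu,1/\mu]$.* Since $r_{ji}=1/r_{ij}$, it suffices to prove the upper bound. If it fails, choose a pair with $r_{ij}>1/\mu$ and $z_i$ as small as possible. By (6), some other neighbor $k$ of $i$ has $r_{ik}<\mu$. Then $r_{ki}>1/\mu$ and $z_k<z_i$, a contradiction.

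*Some ratio lies in $(\mu,1/\mu)$.* At a vertex $i$ where $z$ is largest, all the $r_{ij}$ are at most $1$, and by (6) they are not all equal to $\mu$.

We already know that $\lambda(\mu)=0$, and Lemma 1 with $y=\mathbf 1$ gives $\lambda(1)=0$. Write any other $s>0$ as $s=\mu^\alpha$, with $\alpha\in\mathbb R\setminus\{0,1\}$, and take
$$y_i=z_i^{\alpha}.$$
Let $\ell(r)$ be the affine function that agrees with $r^\alpha$ at $r=\mu$ and $r=1/\mu$. Each side of (6) is a sum of $d_i$ numbers, so we may apply $\ell$ term by term:
$$\sum_{j\in\mathcal N(i)}\ell(r_{ij})=(d_i-1)s+\frac1s.$$
Substituting into (1), we obtain
$$(\Delta(s)y)_i=s\,y_i\sum_{j\in\mathcal N(i)}\big(\ell(r_{ij})-r_{ij}^{\alpha}\big).\tag{7}$$

The function $r^\alpha$ is strictly convex if $\alpha(\alpha-1)>0$, and strictly concave otherwise. Hence $\ell(r)-r^\alpha$ has the sign of $\alpha(\alpha-1)$ on $(\mu,1/\mu)$ and vanishes at the endpoints. Every entry in (7) is therefore zero or of that sign, and at least one is nonzero. By Lemma 1, $\lambda(s)$ has the sign of $\alpha(\alpha-1)$. Finally, $\alpha$ has the sign of $1-s$, and $\alpha-1$ has the sign of $\mu-s$. ∎

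We can now state the replacement for Propositions 10 and 12 of [1].

**Theorem 1 (Corrected criterion).** *Let $\mathcal G$ be a connected undirected graph. Put $g(s)=1-|s|$ if $\mathcal G$ is a tree, and $g(s)=(1-|s|)(\mu-|s|)$ otherwise.*

- *Suppose that $s\ge0$ or that $\mathcal G$ is bipartite. Then system (3) is asymptotically stable if $g(s)>0$, marginally stable if $g(s)=0$, and unstable if $g(s)<0$. In the marginal case, $\ker\Delta(s)$ is one-dimensional and (4) holds.*
- *Suppose that $s<0$ and that $\mathcal G$ is not bipartite. Then system (3) is asymptotically stable whenever $g(s)\ge0$, that is, whenever $s\notin(-1,-\mu)$.*

*Proof:* For $s=0$ we have $\Delta(0)=I$. For $s>0$, apply Propositions 2 and 3, with simplicity given by Lemma 1.

Let $s<0$. If $\mathcal G$ is bipartite, changing the signs of the coordinates in one vertex class turns $\Delta(s)$ into $\Delta(|s|)$. This completes the first item.

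For the second item, let $x$ be a unit eigenvector for $\lambda(s)$. By (2),
$$\lambda(s)\ge|x|^T\Delta(|s|)\,|x|\ge\lambda(|s|).$$
Suppose that equality holds throughout. Then $|x|$ is an eigenvector for $\lambda(|s|)$, so it has no zero entry by Lemma 1. Equality in (2) now gives $x_ix_j<0$ on every edge, which makes $\mathcal G$ bipartite. Hence, for nonbipartite $\mathcal G$, we have $\lambda(s)>\lambda(|s|)$, and $\lambda(|s|)\ge0$ when $g(s)\ge0$. ∎

Table 1 lists the resulting cases.

| Connected graph | Asymptotically stable | Marginally stable | Unstable |
|---|---|---|---|
| Tree | $\lvert s\rvert<1$ | $\pm1$ | $\lvert s\rvert>1$ |
| $m=n$, even cycle | $s\ne\pm1$ | $\pm1$ | never |
| $m=n$, odd cycle | $s\ne1$ | $1$ | never |
| $m>n$, bipartite | $\lvert s\rvert<\mu$ or $\lvert s\rvert>1$ | $\pm\mu,\ \pm1$ | $\mu<\lvert s\rvert<1$ |
| $m>n$, nonbipartite, $s\notin(-1,-\mu)$ | $s\le-1$, $-\mu\le s<\mu$, or $s>1$ | $\mu,\ 1$ | $\mu<s<1$ |

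*Table 1. Stability of system (3) according to Theorem 1.*

**Remark 2 (Comparison with the earlier route).** The arguments of [7–9] use the nonsymmetric $2m\times2m$ non-backtracking matrix $B$. The Ihara–Bass formula
$$\det(I-sB)=(1-s^2)^{m-n}p(s)$$
shows that $\Delta(s)$ is positive definite when $0\le s<1$ and $s\rho(B)<1$, where $\rho$ denotes the spectral radius. The converse needs a second argument to bound $\rho(B)$, and the range $s>1$ needs a third. Identity (7) replaces all three. The earlier route does give information that is not needed here: it allows unequal edge weights, and it identifies $\mu$ with $1/\rho(B)$ when $\mathcal G$ has a cycle. ⋄

## 4 Extensions

### 4.1 Range of validity of the determinant test

Theorem 1 shows how much of the original claim can be retained.

**Proposition 4 (Validity of (5)).** *For a connected undirected graph:*

- *Identity (5) holds whenever $|s|\notin(\mu,1)$. In particular, it holds for all real $s$ if $m\le n$.*
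- *It holds for all $s\ge0$ if and only if $p$ has no root in $(\mu,1)$. For a bipartite graph, the same condition is equivalent to its validity for all real $s$.*

*Proof:* If $\mathcal G$ has a cycle and $|s|\notin(\mu,1)$, then $\lambda(s)\ge0$ by Theorem 1, and Remark 1 applies. For a tree, note that a leaf has diagonal entry $1$. Eliminating it subtracts $s^2$ from the diagonal entry of its neighbor, and so leaves the deformed Laplacian of the smaller tree. Continuing down to one vertex gives $p(s)=1-s^2$, which has the sign of $g(s)$.

For the second item we may assume $\mu<1$. Since $\lambda<0$ on $(\mu,1)$, a root of $p$ in this interval violates (5). Conversely, $\lambda(1)=0$ is simple, so just below $s=1$ one eigenvalue is negative and the others are positive. Thus $p<0$ there. If $p$ has no root in $(\mu,1)$, it is negative on the whole interval, and (5) holds. For bipartite graphs, both $p$ and $\lambda$ are even functions. ∎

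### 4.2 Negative parameters on nonbipartite graphs

Theorem 1 makes no assertion about nonbipartite graphs for $-1<s<-\mu$. The determinant test can fail here too. For $K_{8,8,8}$, the adjacency eigenvalues are $16$, $0$ and $-8$, the last with multiplicity two. On $(-1/3,-1/5)$, the double eigenvalue $(1+3s)(1+5s)$ of $\Delta(s)$ is negative and the others are positive. Hence $p(s)>0$, although the system is unstable.

In fact, no fixed number of thresholds can describe this range.

**Proposition 5 (Many intervals of instability).** *For every $N\ge1$ there is a connected nonbipartite graph on which system (3) is asymptotically stable at $s=-10^{-k}$ and unstable at $s=-10^{-k}/2$, for $k=1,\dots,N$.*

*Proof:* Let $H_b$ be the complete multipartite graph with $b+1$ classes of size $5b$. It is $5b^2$-regular, with least adjacency eigenvalue $-5b$. For $r>0$, the least eigenvalue of its deformed Laplacian at $s=-r$ is therefore
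$$f_b(r)=5(br)^2-5br+1-r^2.$$

Take the disjoint union of the $H_b$ for $b=10,10^2,\dots,10^N$. If $r=10^{-k}$, each component has $br\ge1$ or $br\le1/10$, so $f_b(r)>1/2$. If $r=10^{-k}/2$, the component with $b=10^k$ has $f_b(r)<-1/4$.

Now join the components in a chain by $N-1$ pairwise disjoint edges. This adds to $\Delta(-r)$ disjoint $2\times2$ blocks with diagonal entries $r^2$ and off-diagonal entries $r$. At the values considered, the perturbation has norm at most $r+r^2\le0.11$, so the least eigenvalue keeps its sign. ∎

An exact test for all real $s$ is still available if one uses the whole characteristic polynomial. The following is a textbook criterion for semidefiniteness [13, Sect. 7.2].

**Proposition 6 (Coefficient test).** *For any real $s$, write*
$$\det(\tau I+\Delta(s))=\tau^n+c_1(s)\tau^{n-1}+\dots+c_n(s),$$
*so that $c_n=p$.*

- *If some $c_k(s)$ is negative, system (3) is unstable.*
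- *Otherwise, it is asymptotically stable if $p(s)>0$, and marginally stable if $p(s)=0$.*

*Proof:* The $c_k(s)$ are the elementary symmetric functions of the eigenvalues of $\Delta(s)$, so they are nonnegative when $\lambda(s)\ge0$. Conversely, if they are all nonnegative, the displayed polynomial has no positive root. Then $\lambda(s)\ge0$, and Remark 1 applies. ∎

## 5 Conclusions and future work

The determinant criterion of [1] can overlook instability. For connected undirected graphs, Theorem 1 replaces it with explicit thresholds, except on $(-1,-\mu)$ in the nonbipartite case. The proof needs only a positive eigenvector, a bound on the ratios of its entries, and the convexity or concavity of a power function.

In the remaining range, stability can alternate arbitrarily often. Proposition 6 decides it, but we do not know whether the polynomial $p$ alone carries enough information to do so. Directed graphs also remain to be treated, since our bound on the ratios uses each edge in both directions.
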